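\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[sc]{mathpazo}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{re}{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\bf The size of the \textit{t}-test with a single treated cluster:\\
a short proof using convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $t$-test that compares one treated cluster with a fixed
number of control clusters whose variances are unknown and unequal. The main
theorem of \citet{laulee} reduces its worst-case rejection probability to
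finitely many one-dimensional optimizations. We give a short, self-contained
proof of that theorem in full generality. The proof rests on one observation:
with the largest eigenvalue of the underlying quadratic form held fixed, the
rejection probability is convex in the sum and the product of any two control
variances. No derivative is computed, and the one-sample bound of Bakirov and
Sz\'ekely, on which the original proof relies, comes out as a special case. When
the heterogeneity bound applies to every control cluster, we also compare the
test directly with the one-sample $t$-test. This justifies the closed-form
critical value at all levels up to $8.3\%$, whatever the number of clusters and
the heterogeneity bound.
\par\vspace{10pt}
\noindent\textbf{Keywords:} Single treated cluster, $t$-test, heterogeneous
variances, Gaussian quadratic forms, convexity.
\end{abstract}

\section{Introduction}

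Many policies are adopted by one state or region and evaluated against a handful
of others. The researcher then has a single estimate from the treated cluster,
and its variance cannot be learned from variation across clusters. A test can
still be valid if this variance is bounded relative to those of the controls.
Its critical value must then guard against the least favorable of all admissible
variance configurations. In this paper, we give an elementary argument that
identifies the form of that configuration.

Worst-case calculations of this kind underlie much of the literature on
inference with few clusters. \citet{bs} show that the one-sample $t$-test with
independent normal observations rejects most often when all nonzero variances
are equal; see also \citet{bakirov89,bakirov98} and \citet{szekely}.
\citet{im10,im16} build cluster-robust procedures on such bounds. For a single
treated cluster, \citet{hagemann} proposes a rearrangement test under a relative
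heterogeneity condition.

The work closest to ours is \citet{laulee}, who study the $t$-test under a weaker
version of that condition. Their Theorem~4.2 shows that, in a least favorable
configuration, the control variances not on the boundary share one value. Their
main theorem, Theorem~4.3, turns this into a formula for the maximum rejection
probability. Their proof, the only one we know, uses thirteen supplementary
lemmas. It computes a characteristic polynomial, locates all of its roots, and
applies an integral formula of \citet{ms}. It then differentiates the integral
twice along a curve that moves two variances and fixes one root, and shows that
the second derivative is positive wherever the first vanishes. The case of a
zero treated variance is taken from \citet{bs}.

We keep the integral and the curve of Lau and Li, and depart from their analysis
in three respects. First, we replace the differentiation by a change of
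coordinates. A determinant is linear in each row, so the characteristic
polynomial is affine in the sum and the product of two control variances. In
these coordinates the curve is a straight line, and the integrand is the power
$-1/2$ of an affine function, hence convex. Neither the explicit polynomial nor
the location of its other roots is needed. Second, the same argument covers a
zero treated variance, so it proves the Bakirov--Sz\'ekely bound instead of
citing it. Third, as a separate matter, the integral gives a short comparison
with the one-sample test. This recovers and extends the closed-form critical
value in Theorem~4.4 of \citet{laulee}.

Two of our tools are classical. Varying two arguments of a symmetric function
that is affine in each, and breaking ties by a second extremal criterion, goes
back to Chebyshev's work on Bernoulli sums; see \citet{hoeffding} and
\citet{kkr}, and see \citet{riener} for elementary symmetric functions as
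coordinates. Our derivation of the integral uses the polar form of the normal
tail due to \citet{craig}.

Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:main} contains the entire proof of the main
theorem. Appendix~\ref{app:k1} treats the closed-form critical value and plays
no part in that proof.

\section{Theory}\label{sec:theory}

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:valid} gives
two lemmas and the main theorem. Section~\ref{sec:k1} turns to closed-form
critical values.

\subsection{Framework with normal means}\label{sec:framework}

There are $m\ge2$ control clusters, and cluster $m+1$ is treated. We work under
the null hypothesis in the normal model that arises when each cluster is large
\citep[Section~4.1]{laulee}.

\begin{assu}\label{assu:normal}
The variables $\psi_j\sim\mathcal N(0,\sigma_j^2)$, $1\le j\le m+1$, are
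independent, with $\sigma_j\ge0$.
\end{assu}

\begin{assu}\label{assu:heter}
The constants $\rho\ge0$ and $k\in\{1,\ldots,m\}$ satisfy
$\sigma_{m+1}\le\rho\sigma_{(k)}$, where $\sigma_{(k)}$ is the $k$th smallest of
$\sigma_1,\ldots,\sigma_m$.
\end{assu}

The test statistic is
\[
T_m\equiv\frac{\psi_{m+1}-\overline\psi_m}{S_m},\qquad
\overline\psi_m\equiv\frac1m\sum_{j=1}^m\psi_j,\qquad
S_m^2\equiv\frac1{m-1}\sum_{j=1}^m(\psi_j-\overline\psi_m)^2 .
\]
For $c>0$, the event $|T_m|>c$ means $|\psi_{m+1}-\overline\psi_m|>cS_m$, which
also makes sense when $S_m=0$. Let $\mathcal S_m(k,\rho)$ be the set of
$\sigma\in\bR^{m+1}_{\ge0}$ that satisfy Assumption~\ref{assu:heter}, and define
\[
p_m(c;k,\rho)\equiv\sup_{\sigma\in\mathcal S_m(k,\rho)}\bP[|T_m|>c],
\qquad
p_{m,0}(c)\equiv\sup_{\sigma:\ \sigma_{m+1}=0}\bP[|T_m|>c].
\]
A critical value $c$ is valid at level $\alpha$ when $p_m(c;k,\rho)\le\alpha$.

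\subsection{Valid $t$-test}\label{sec:valid}

\subsubsection{The rejection probability as an integral}

Fix $c>0$ and put
\[
\kappa\equiv\frac{mc^2}{m-1},\qquad
R=R_m(c)\equiv\frac{m\kappa}{\kappa+1}=\frac{m^2c^2}{mc^2+m-1}\in(0,m).
\]
The test rejects exactly when $\psi^\top A\psi>0$, where the symmetric matrix
$A$ is defined by
\begin{equation}\label{eq:form}
\psi^\top A\psi\equiv m(\psi_{m+1}-\overline\psi_m)^2
-\kappa\sum_{j=1}^m(\psi_j-\overline\psi_m)^2 .
\end{equation}
In terms of the variances $v\equiv(\sigma_1^2,\ldots,\sigma_{m+1}^2)$, write
\[
F(v)\equiv\bP[|T_m|>c],\qquad \chi_v(s)\equiv\det\big(sI-\diag(v)A\big).
\]
Then $\chi_v$ is also the characteristic polynomial of the symmetric matrix
$M_v\equiv\diag(\sigma)A\diag(\sigma)$, and $F(v)=\bP[Z^\top M_vZ>0]$ for a
standard normal vector $Z$. Let $\lambda(v)$ be the largest eigenvalue of $M_v$.
It is continuous in $v$, and $\lambda(tv)=t\lambda(v)$ and $F(tv)=F(v)$ for
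$t>0$. Clearly $F(v)>0$ if and only if $\lambda(v)>0$.

\begin{lem}\label{lem:integral}
Let $v\in\bR^{m+1}_{\ge0}$. The polynomial $\chi_v$ has at most one positive
root. If $\lambda(v)>0$, then $\chi_v<0$ on $(0,\lambda(v))$ and
\begin{equation}\label{eq:integral}
F(v)=\frac1\pi\int_0^{\lambda(v)}\frac{s^{(m-1)/2}}{\sqrt{-\chi_v(s)}}\,
\mathrm ds .
\end{equation}
\end{lem}

For $v_{m+1}=1$, this is the integral in Lemma~4.1 of \citet{laulee};
Remark~\ref{re:explicit} in Appendix~\ref{app:main} writes out $\chi_v$ for
numerical use.

\subsubsection{Reduction to one-dimensional problems}

The next lemma is the heart of the argument. Here $\|\cdot\|$ is the Euclidean
norm.

\begin{lem}\label{lem:convex}
Let $v\in\bR^{m+1}_{\ge0}$ have $\lambda(v)>0$, and suppose two control
variances are positive and unequal. Then there is a continuous path
$v(\eps)\in\bR^{m+1}_{\ge0}$, defined for $\eps$ in an open interval around $0$,
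which has $v(0)=v$, moves only these two variances, and along which
\begin{itemize}
\item[(i)] $\lambda(v(\eps))$ is constant;
\item[(ii)] $F(v(\eps))$ is convex in $\eps$;
\item[(iii)] $\|v(\eps)\|>\|v\|$ for some arbitrarily small values of $|\eps|$.
\end{itemize}
\end{lem}

A convex function with an interior maximum is constant, and parts (i) and (iii)
break the resulting tie. This gives the form of a least favorable configuration.

\begin{thm}[{\citealp[Theorem~4.2]{laulee}}]\label{thm:form}
Let $m\ge2$, $1\le k\le m$, $\rho\ge0$ and $0<c\ne m^{-1/2}$. The supremum
$p_m(c;k,\rho)$ is attained at a point of $\mathcal S_m(k,\rho)$ for which, for
some $d\ge0$, either
\begin{itemize}
\item[(i)] $\sigma_{m+1}=0$ and $\sigma_1,\ldots,\sigma_m\in\{0,d\}$; or
\item[(ii)] $\sigma_{m+1}=\rho>0$ and $\sigma_1,\ldots,\sigma_m\in\{0,1,d\}$.
\end{itemize}
\end{thm}

For $\rho>0$, let $\overline p_m(c;\rho,\gamma;m_1,m_0)$ be the rejection
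probability \eqref{eq:integral} when $\sigma_{m+1}=1$ and the control standard
deviations consist of $m_1$ copies of $\rho^{-1}$, $m_0$ zeros, and $m-m_1-m_0$
copies of $\gamma$. Put
\[
\widetilde p_m(c;k,\rho;m_1,m_0)\equiv
\sup_{\gamma\ge\underline\gamma}\ \overline p_m(c;\rho,\gamma;m_1,m_0),
\qquad
\underline\gamma\equiv
\begin{cases}0,&m_1\ge m-k+1,\\ \rho^{-1},&m_1<m-k+1.\end{cases}
\]
The main theorem follows by listing the configurations in
Theorem~\ref{thm:form}.

\begin{thm}[{\citealp[Theorem~4.3]{laulee}}]\label{thm:main}
Let $m\ge2$, $1\le k\le m$ and $0<c\ne m^{-1/2}$. Then $p_m(c;k,0)=p_{m,0}(c)$
and, for $\rho>0$,
\begin{equation}\label{eq:main}
p_m(c;k,\rho)=\max\Big\{p_{m,0}(c),\
\max_{\substack{0\le m_0\le k-1\\ 0\le m_1\le m-m_0}}
\widetilde p_m(c;k,\rho;m_1,m_0)\Big\}.
\end{equation}
Moreover, with $t_\nu$ a Student variable on $\nu$ degrees of freedom,
\begin{equation}\label{eq:bs}
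p_{m,0}(c)=\max_{R<j\le m}\
\bP\bigg[|t_{j-1}|>\sqrt{\frac{(j-1)R}{j-R}}\bigg],
\end{equation}
where the term $j=1$, present only when $c<m^{-1/2}$, is read as $1$.
\end{thm}

Formula \eqref{eq:bs} is the theorem of \citet{bs}. It is proved here together
with \eqref{eq:main}.

\subsection{Closed-form critical values when $k=1$}\label{sec:k1}

When $k=1$, the treated variance can be removed at the cost of rescaling the
critical value.

\begin{thm}\label{thm:k1}
For $m\ge2$, $\rho\ge0$ and $c>0$, let $c'\equiv c/\sqrt{1+m\rho^2}$. Then
\[
\bP\big[|t_{m-1}|>\sqrt m\,c'\big]\ \le\ p_m(c;1,\rho)\ \le\ p_{m,0}(c').
\]
\end{thm}

The two bounds agree whenever the ordinary one-sample $t$-test with critical
value $\sqrt m\,c'$ is valid under unequal variances. The following range for
this is due to \citet{bs}; see \citet[Theorem~1]{im10}. With
$\alpha=\bP[|t_{m-1}|>\sqrt m\,c']$,
\begin{equation}\label{eq:known}
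p_{m,0}(c')=\alpha\qquad
\text{if $\alpha\le0.083$, or if $\alpha\le0.1$ and $m\le14$.}
\end{equation}
Combining \eqref{eq:known} with Theorem~\ref{thm:k1} gives the following.

\begin{cor}\label{cor:k1}
Let $m\ge2$ and $\rho\ge0$. Suppose $0<\alpha\le0.083$, or $0<\alpha\le0.1$ and
$m\le14$. If $c$ is $\sqrt{\rho^2+1/m}$ times the $(1-\alpha/2)$ quantile of
$t_{m-1}$, then $p_m(c;1,\rho)=\alpha$.
\end{cor}

Theorem~4.4 of \citet{laulee} reaches this conclusion for $\alpha$ below a
threshold that depends on $(m,\rho)$, for $m\ge4$. In their Table~2, the
threshold is under $5\%$ for $\rho\in\{0.1,0.2\}$ and under $5.5\%$ for $m=50$,
but it can exceed $10\%$ for small $m$. Appendix~\ref{app:threshold} checks that
Theorem~\ref{thm:k1} covers their whole range as well.

\section{Conclusion}\label{sec:conclusion}

The least favorable variances for the $t$-test with a single treated cluster owe
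their simple form to two features of the rejection region. It is defined by a
quadratic form with one positive direction, and it is symmetric in the controls.
These features make the rejection probability convex along suitable paths, which
yields the main theorem of Lau and Li and the bound of Bakirov and Sz\'ekely at
once.

\appendix

\section{Proof of lemmas and theorems in Section~\ref{sec:valid}}\label{app:main}

\subsection{Proof of Lemmas~\ref{lem:integral} and \ref{lem:convex}}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
By \eqref{eq:form}, $z^\top M_vz$ is one square minus a sum of squares of linear
forms. It is therefore nonpositive on a hyperplane, so $M_v$ has at most one
positive eigenvalue, counted with multiplicity. If $\lambda=\lambda(v)>0$, then
\[
-\chi_v(s)=(\lambda-s)\prod_{i=1}^m(s+\mu_i),\qquad
F(v)=\bP\Big[\lambda Z_0^2>\sum_{i=1}^m\mu_iZ_i^2\Big],
\]
where $\mu_i\ge0$ and $Z_0,\ldots,Z_m$ are independent standard normal.

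By polar coordinates for a planar standard normal vector, $Z_0^2$ is distributed
as $2E\cos^2\phi$, with $E$ standard exponential and $\phi$ an independent
uniform angle. The variable $\xi\equiv\lambda\cos^2\phi$ has density
$1/\big(\pi\sqrt{s(\lambda-s)}\big)$ on $(0,\lambda)$. Integrating out $E$ and
then $Z_1,\ldots,Z_m$ gives
\[
F(v)=\bE\exp\Big(-\frac1{2\xi}\sum_{i=1}^m\mu_iZ_i^2\Big)
=\bE\prod_{i=1}^m\sqrt{\frac{\xi}{\xi+\mu_i}}
=\frac1\pi\int_0^\lambda\frac{s^{(m-1)/2}}{\sqrt{-\chi_v(s)}}\,\mathrm ds.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Call the two variances $v_1$ and $v_2$, fix the others, and let
$\lambda=\lambda(v)$. Each $v_j$ enters only row $j$ of $sI-\diag(v)A$, so
$\chi_v$ is affine in $v_1$ and affine in $v_2$. It is symmetric in them because
\eqref{eq:form} is symmetric in the controls. Hence
\[
\chi_v=f_0+(v_1+v_2)f_1+v_1v_2f_2
\]
for polynomials $f_0,f_1,f_2$ in $s$ that do not depend on $(v_1,v_2)$.

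Choose $(a,b)\ne(0,0)$ with $af_1(\lambda)+bf_2(\lambda)=0$, and define the path
by
\[
v_1(\eps)+v_2(\eps)=v_1+v_2+\eps a,\qquad v_1(\eps)v_2(\eps)=v_1v_2+\eps b .
\]
Thus $v_1(\eps)$ and $v_2(\eps)$ are the roots of a quadratic. At $\eps=0$ its
roots are positive and distinct, so for small $|\eps|$ they remain so and vary
continuously. Along the path,
\[
\chi_{v(\eps)}=\chi_v+\eps(af_1+bf_2).
\]
This polynomial vanishes at $\lambda>0$, so $\lambda(v(\eps))=\lambda$ by
Lemma~\ref{lem:integral}, which is (i). The range of integration in
\eqref{eq:integral} is therefore fixed. For each $s$ in it, $-\chi_{v(\eps)}(s)$
is positive and affine in $\eps$. Since $x\mapsto x^{-1/2}$ is convex, (ii)
follows. Finally,
\[
\|v(\eps)\|^2=\|v\|^2+2\{a(v_1+v_2)-b\}\eps+a^2\eps^2
\]
is a nonconstant convex polynomial. It has no local maximum, which gives (iii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:form} and \ref{thm:main}}

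\begin{proof}[Proof of Theorem~\ref{thm:form}]
The feasible variances form the closed cone
$C\equiv\{v\in\bR^{m+1}_{\ge0}:v_{m+1}\le\rho^2v_{(k)}\}$.

First, we select a maximizer. The diagonal entries of $A$ are $(1-mc^2)/m$ and
$m$, which are nonzero. So for $v\ne0$ the polynomial $z^\top M_vz$ is not
identically zero, and $\bP[Z^\top M_vZ=0]=0$. By dominated convergence, $F$ is
continuous at every $v\ne0$. Since $F$ is scale invariant and $F(0)=0$, its
maximizers over $C$ with unit norm form a nonempty compact set. Among them,
choose $v$ with the smallest $\lambda(v)$. As $F(v)\ge F(1,\ldots,1,0)>0$, we
have $\lambda(v)>0$.

Second, we show that $v$ has the stated form. Let $\ell\equiv v_{m+1}/\rho^2$ if
$\rho>0$, and $\ell\equiv0$ if $\rho=0$. With $v_{m+1}$ fixed, feasibility means
that the control variances are nonnegative and at least $m-k+1$ of them are at
least $\ell$. Call a control variance \emph{free} if it is neither $0$ nor
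$\ell$. Small changes of free variances preserve feasibility.

Suppose two free variances differ. The path of Lemma~\ref{lem:convex} stays in
$C$ for small $|\eps|$. There $F(v(\eps))$ is convex with an interior maximum at
$\eps=0$, so it is constant. Take such an $\eps$ with $\|v(\eps)\|>1$. Then
$v(\eps)/\|v(\eps)\|$ is a maximizer with unit norm, and its largest eigenvalue
is $\lambda(v)/\|v(\eps)\|<\lambda(v)$, a contradiction.

Hence all free variances are equal. If $v_{m+1}=0$, then $\ell=0$ and (i) holds.
Otherwise $\rho>0$, and rescaling to $\ell=1$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $\rho=0$, Assumption~\ref{assu:heter} says $\sigma_{m+1}=0$, so
$p_m(c;k,0)=p_{m,0}(c)$. By Theorem~\ref{thm:form}, this supremum is attained
with $\sigma_1=\cdots=\sigma_j=1$ for some $1\le j\le m$ and all other standard
deviations zero. By \eqref{eq:form}, the test then rejects when
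\begin{equation}\label{eq:selfnorm}
\Big(\sum_{i\le j}\psi_i\Big)^2>R\sum_{i\le j}\psi_i^2 .
\end{equation}
This reads $(j-R)X>RY$, where $X\equiv(\sum_{i\le j}\psi_i)^2/j$ and
$Y\equiv\sum_{i\le j}\psi_i^2-X$ are independent chi-squared variables on $1$
and $j-1$ degrees of freedom. Its probability is $0$ if $j\le R$, and is the
$j$th term of \eqref{eq:bs} otherwise. This proves \eqref{eq:bs}.

Now let $\rho>0$. Every configuration on the right of \eqref{eq:main} is
feasible: either $\sigma_{m+1}=0$, or $\sigma_{m+1}=1$ and at least $m-k+1$
controls have $\sigma_j\ge\rho^{-1}$. Conversely, take the maximizer from
Theorem~\ref{thm:form}. In case (i), its rejection probability is at most
$p_{m,0}(c)$. In case (ii), rescale to $\sigma_{m+1}=1$, and let $m_0$ and $m_1$
count the controls with $\sigma_j=0$ and $\sigma_j=\rho^{-1}$. Feasibility
forces $m_0\le k-1$. If $m_1<m-k+1$, it also forces the remaining common value
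to be at least $\rho^{-1}$. So the rejection probability is at most
$\widetilde p_m(c;k,\rho;m_1,m_0)$, and \eqref{eq:main} follows.
\end{proof}

\begin{re}\label{re:explicit}
To evaluate \eqref{eq:integral} one needs $\chi_v$ explicitly. Write
$w=v_{m+1}$, $u=(v_1,\ldots,v_m)^\top$ and $x_j=\kappa v_j$. Expanding
\eqref{eq:form} gives
\[
sI-\diag(v)A=
\begin{pmatrix}
\diag(s+x_j)-\frac{\kappa+1}{m}u\mathbf 1^\top & u\\
w\mathbf 1^\top & s-mw
\end{pmatrix}.
\]
Take the Schur complement of the last entry and use
$\det(D-y\mathbf 1^\top)=(1-\mathbf 1^\top D^{-1}y)\det D$. For $s>0$, and by
continuity at $s=mw$, this yields
\begin{align}
\chi_v(s)&=\prod_{j=1}^m(s+x_j)\cdot
\bigg[s-mw+\Big(w-\frac sR\Big)\sum_{j=1}^m\frac{x_j}{s+x_j}\bigg]\notag\\
&=s\prod_{j=1}^m(s+x_j)\cdot
\bigg[1-\sum_{j=1}^m\frac{w+x_j/R}{s+x_j}\bigg].\label{eq:explicit}
\end{align}
At $w=1$, the first line is $g_c(-s)$ in equation~(14) of \citet{laulee}.
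\end{re}

\section{Proof of results in Section~\ref{sec:k1}}\label{app:k1}

\subsection{Proof of Theorem~\ref{thm:k1}}

\begin{proof}[Proof of Theorem~\ref{thm:k1}]
At $\sigma=(1,\ldots,1,\rho)$, the statistic $T_m$ is distributed as
$\sqrt{\rho^2+1/m}\;t_{m-1}$. This gives the lower bound.

For the upper bound, take a feasible $v$ with $F(v)>0$, scaled so that
$\lambda(v)=1$. In the notation of Remark~\ref{re:explicit}, define the weights
$\omega_j\equiv(w+x_j/R)/(1+x_j)\ge0$. By \eqref{eq:explicit} and
Lemma~\ref{lem:integral}, $\lambda(v)=1$ is equivalent to $\sum_j\omega_j=1$.
The bracket in \eqref{eq:explicit} then equals $(s-1)\sum_j\omega_j/(s+x_j)$, so
\begin{equation}\label{eq:weights}
-\chi_v(s)=s(1-s)\sum_{j=1}^m\omega_j\prod_{i\ne j}(s+x_i).
\end{equation}
We construct a one-sample problem with the same weights and no larger $x_j$. The
constants attached to $c'$ are $\kappa'=\kappa/(1+m\rho^2)$ and $R'=R_m(c')$,
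and they satisfy $1/R'=1/R+\rho^2/\kappa$. Since $k=1$, we have
$w\le\rho^2x_j/\kappa$, that is, $R'\omega_j\le x_j/(1+x_j)$, for every $j$. So
there is $x_j'\in[0,x_j]$ with $R'\omega_j=x_j'/(1+x_j')$.

With critical value $c'$, the variances $v'=(x_1'/\kappa',\ldots,x_m'/\kappa',0)$
have the same weights $\omega_j$. Their largest eigenvalue is therefore $1$, and
\eqref{eq:weights} holds for them with $x_i'$ in place of $x_i$. This
replacement cannot increase \eqref{eq:weights} on $(0,1)$. By
\eqref{eq:integral}, $F(v)$ is at most the rejection probability at $(v',c')$,
which is at most $p_{m,0}(c')$.
\end{proof}

\subsection{Comparison with the threshold of Lau and Li}\label{app:threshold}

Let $m\ge4$, $\rho>0$ and $c>\sqrt{3(m-1)/\{m(m-3)\}}$, so that
$\tau\equiv1/R\in(1/m,1/3)$. Put
\[
R'=\frac{m\kappa}{m\rho^2+\kappa+1},\qquad
\eta\equiv1-\frac{R'}m,\qquad
\zeta\equiv\frac{\kappa}{\max\{m\rho^2+1,\kappa+2\}} .
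\]
Because $\zeta<1$, the function in Theorem~4.4 of \citet{laulee} can be written
as
\[
\overline H_m(c,\rho)=\max\Big\{3\eta,\ 2+\frac1{\kappa+1}\Big\}
+\frac1{1+\zeta}\Big(1+\frac1{1-2\tau}\Big)-R'-1 .
\]
As $c$ grows, $\kappa$, $R'$ and $\zeta$ increase while $\eta$ and $\tau$
decrease. Thus $\overline H_m$ decreases, with limit $-(m-1)(m-3)/(m-2)<0$. This
is part (i) of their theorem. Let $\underline c_{m,\rho}$ be the infimum of those
$c$ in the above range with $\overline H_m(c,\rho)\le0$. Part (ii) is the
following statement. Our derivation uses \eqref{eq:known} and fourteen numerical
values of Student tail probabilities.

\begin{prop}
If $c\ge\underline c_{m,\rho}$, then
$p_m(c;1,\rho)=\bP[|t_{m-1}|>\sqrt m\,c']$.
\end{prop}

\begin{proof}
It suffices to show that the bounds in Theorem~\ref{thm:k1} agree. We have
$1/(1+\zeta)\ge\eta$ and $\tau>1/m$. So $\overline H_m\le0$ implies
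$R'+1\ge\max\{3\eta,2\}+2\eta(m-1)/(m-2)$, that is,
\begin{equation}\label{eq:Rbound}
R'\ge\max\bigg\{\frac{m(4m-6)}{m^2+3m-8},\ \frac{m(3m-4)}{m^2-2}\bigg\}.
\end{equation}
As $R'$ is continuous and increasing in $c$, this holds for all
$c\ge\underline c_{m,\rho}$.

First, let $m\ge10$. By \eqref{eq:Rbound},
$mc'^2=(m-1)R'/(m-R')>4-6/(m+1)$. Hence $\sqrt m\,c'>1.85$, and
$\sqrt m\,c'>1.9$ if $m\ge15$. Student tails decrease with the degrees of
freedom, and $\bP[|t_9|>1.85]<0.1$ and $\bP[|t_{14}|>1.9]<0.08$. So
\eqref{eq:known} applies.

Second, let $4\le m\le9$. Write $q_j(r)$ for the probability of
\eqref{eq:selfnorm} with $r$ in place of $R$. It is the tail function of $j$
times a $\mathrm{Beta}(\frac12,\frac{j-1}2)$ variable, whose density $h_j(r)$ is
proportional to $r^{-1/2}(1-r/j)^{(j-3)/2}$ on $(0,j)$. For $j\ge4$ and
$0<r<j-1$,
\[
\frac{\mathrm d}{\mathrm dr}\log\frac{h_j(r)}{h_{j-1}(r)}
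=\frac{r-3}{2(j-r)(j-1-r)},
\]
so the set where $h_{j-1}>h_j$ is an interval. The function $q_j-q_{j-1}$
vanishes at $0$ and on $[j,\infty)$, increases on this interval, and is
nonincreasing on either side of it. Therefore, if it is positive at some $r_j$,
it is nonnegative on $[r_j,\infty)$. The table gives such points, with
probabilities rounded to four decimals.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$j$ & 4 & 5 & 6 & 7 & 8 & 9\\
\midrule
$r_j$ & 2.28 & 2.39 & 2.47 & 2.53 & 2.60 & 2.70\\
$q_{j-1}(r_j)$ & 0.1282 & 0.1253 & 0.1193 & 0.1145 & 0.1087 & 0.1009\\
$q_j(r_j)$ & 0.1401 & 0.1282 & 0.1203 & 0.1149 & 0.1090 & 0.1012\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:Rbound}, $R'\ge r_m\ge r_j>2$ for $4\le j\le m$. Hence
$q_1(R')=q_2(R')=0$ and $q_3(R')\le\cdots\le q_m(R')$. By \eqref{eq:bs},
$p_{m,0}(c')=q_m(R')=\bP[|t_{m-1}|>\sqrt m\,c']$.
\end{proof}

\end{document}
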